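# Estimating Welfare Gain Bounds with Many Instrument Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an instrumental variable or monotone instrumental variable assumption, the bounds on the welfare gain from a policy change are averages, over covariate values, of maxima over instrument values. Sample maxima are biased. I ask when pooling across covariate values can remove this bias. With $J$ covariate values, $K$ instrument values and $m$ observations per cell, the answer changes at $\log J\approx\sqrt K$. Below this threshold, the minimax error has order $\sqrt{\log K/m}$, which the plug-in estimator attains. Above it, the minimax error has order $K^{1/4}/\sqrt{m\log J}$. For equally likely cells and $\log J\le K^{o(1)}$, I also find the exact constant. Subtracting an explicit number from the plug-in estimator is then asymptotically minimax, and no estimator improves on its worst-case error by more than a factor of two.

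## 1 Introduction

A policymaker weighing a new treatment rule against the current one wants to know how much welfare the change will produce. When treatment is confounded, the data only bound this gain. Byambadalai (2022) derives the bounds under several assumptions. Without instruments, they can be estimated at the parametric rate. With an instrument, they are averages of maxima taken over its values, and that paper gives confidence intervals for a binary instrument whose maximizing value is treated as known. In its application, however, the only bounds that exclude zero use pre-program earnings as a monotone instrument. This variable takes many values, and those bounds are reported without confidence intervals.

The difficulty is that a maximum of sample means is biased upward. Averaging over covariates reduces variance but leaves the bias in place. One might nevertheless hope to correct the bias aggressively at each covariate value and let the average absorb the added variance. For a maximum of two means, this strategy is known to work. I ask how many covariate values it needs when the instrument takes $K$ values.

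The answer is about $e^{\sqrt K}$. I obtain the minimax rate on both sides of this threshold, for both kinds of instrument. Below it, no estimator improves on the rate of empirical means. Above it, a polynomial estimator does improve on them, and the optimal error grows as the fourth root of $K$. Within the window $\log J=K^{1/2+o(1)}$, I determine the risk only up to a factor $K^{o(1)}$.

Any $J$ that is polynomial in $K$ lies far below the threshold. For that range I give the exact asymptotic risk and a simple estimator that attains it.

### 1.1 Related Literature

The bounds build on Manski (1990) and Manski and Pepper (2000). Their finite-sample bias is discussed by Manski and Pepper (2009), and corrections are proposed by Kreider and Pepper (2007), Qian (2011), and Chernozhukov, Lee and Rosen (2013). For a fixed number of means, Hirano and Porter (2012) rule out locally unbiased estimation, and Song (2014) shows that an additive correction is locally minimax. For bounds averaged over covariates, Semenova (2023) and Levis et al. (2023) obtain root-$n$ inference under margin conditions that limit near ties. Ji, Lei and Spector (2023) obtain inference that stays valid, though conservative, when the first step is inaccurate. I impose no margin condition and study the best attainable error.

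The closest results concern averages of absolute values, which correspond to $K=2$. Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Jiao, Han and Weissman (2018) show that polynomial approximation gains a logarithmic factor over the plug-in estimator. They prove lower bounds by matching moments. Koch et al. (2026) apply these ideas to the optimal value of a binary treatment. I use the same two principles, and for $K=2$ my rate is the one found by Jiao, Han and Weissman. The threshold, the dependence on $K$, and the exact constant with many covariate values are, to my knowledge, new.

Several other ideas are borrowed. Nisan and Szegedy (1994) show that approximating the OR of $K$ bits requires polynomial degree of order $\sqrt K$. My polynomial adapts the recursion that Høyer, Mosca and de Wolf (2003) devised for quantum search with noisy inputs. The duality step in the lower bound is in the spirit of Polyanskiy and Wu (2019). With a single covariate value, the exact constant reflects the classical detection boundary for sparse means (see Donoho and Jin, 2004).

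Section 2 defines the problem and Section 3 states the minimax results. Section 4 describes the estimators and the consequences for inference, and Section 5 concludes. The Appendix lists the classical tools and contains all proofs.

**Notation.** Logarithms are natural. $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$ is the total variation distance. Unnumbered constants $c,C>0$ may change from line to line and never depend on $(J,K,n)$.

## 2 Setup

Let $D\in\{0,1\}$ be a treatment and $Y_1,Y_0\in[0,1]$ the potential outcomes, with $Y=DY_1+(1-D)Y_0$. For outcomes in $[\underline y,\bar y]$, all errors below are multiplied by $\bar y-\underline y$. The covariate is $X\in\{1,\dots,J\}$ and the instrument is $Z\in\{1,\dots,K\}$, where $K\ge2$. The researcher observes $n$ independent draws of $(Y,D,X,Z)$. A *cell* is a pair $(x,z)$, and
$$m=n/(JK)$$
is the average number of observations per cell.

For given policies $\delta,\delta^*:\{1,\dots,J\}\to\{0,1\}$, the welfare gain is
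$$\beta=E[(Y_1-Y_0)(\delta(X)-\delta^*(X))].$$
Write $\theta_{10}=\delta(1-\delta^*)$ and $\theta_{01}=(1-\delta)\delta^*$. One of the following two assumptions is maintained throughout.

* **IV:** $E[Y_d\mid X=x,Z=z]$ is constant in $z$, for each $d$ and $x$.
* **MIV:** $E[Y_d\mid X=x,Z=z]$ is nondecreasing in $z$, for each $d$ and $x$.

Define
$$V_1=YD,\quad V_2=(1-Y)(1-D),\quad V_3=(1-Y)D,\quad V_4=Y(1-D),$$
and
$$M_a(x,z)=\max_{z'\in\mathcal Z_a(z)}E[V_a\mid X=x,Z=z'].$$
Under IV, every $\mathcal Z_a(z)$ is $\{1,\dots,K\}$. Under MIV, $\mathcal Z_1(z)=\mathcal Z_4(z)=\{z'\le z\}$ and $\mathcal Z_2(z)=\mathcal Z_3(z)=\{z'\ge z\}$. The sharp lower bound on $\beta$ is
$$\beta_l=E\big[\theta_{10}(X)\,(M_1+M_2-1)(X,Z)+\theta_{01}(X)\,(M_3+M_4-1)(X,Z)\big].\tag{1}$$
These are the bounds in Corollaries 3 and 5 of Byambadalai (2022), with instrument values weighted by $P(Z=z\mid X)$ under MIV. The upper bound is $\beta_u(\delta,\delta^*)=-\beta_l(\delta^*,\delta)$, so it suffices to study $\beta_l$.

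**Assumption 1.** For fixed constants $\kappa\ge1$ and $\alpha_0>0$:

(i) $\kappa^{-1}\le JK\cdot P(X=x,Z=z)\le\kappa$ for every cell;

(ii) the policies differ at $\alpha J$ covariate values, where $\alpha\ge\alpha_0$.

Let $\mathcal P$ be the set of distributions of the observables that satisfy Assumption 1(i) and are compatible with the maintained assumption. The minimax risk is
$$R=\inf_{\hat\beta}\ \sup_{P\in\mathcal P}E_P|\hat\beta-\beta_l|,$$
where the infimum is over all estimators.

## 3 Minimax Risk

### 3.1 Rates

The first result assumes $m\ge\log(JK)$. This is the order of sample size needed for every cell to contain an observation.

**Theorem 1 (Rates).** *Suppose Assumption 1 holds, and fix $\eta\in(0,1/4]$. There are constants $c,C,J_0$, depending only on $(\eta,\kappa,\alpha_0)$, such that the following hold under IV and under MIV whenever $J\ge J_0$ and $m\ge\log(JK)$.*

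*(i) If $\log J\le K^{1/2-\eta}$, then*
$$c\sqrt{\frac{\log K}{m}}\le R\le C\sqrt{\frac{\log K}{m}}.$$

*(ii) If $\log J\ge K^{1/2+\eta}$, then*
$$c\,\frac{K^{1/4}}{\sqrt{m\log J}}\le R\le C\,\frac{K^{1/4}}{\sqrt{m\log J}}.$$

*(iii) In the remaining case, $cK^{-\eta/2}/\sqrt m\le R\le C\sqrt{\log K/m}$.*

*Each lower bound also holds in probability: for every estimator there is a $P\in\mathcal P$ under which its error exceeds the stated bound with probability greater than $1/4$.*

An informal calculation explains the exponents. An average over $J$ covariate values can absorb a variance that is a small power of $J$. An unbiased statistic that resolves $k$ cell means jointly, each to within $\epsilon/\sqrt m$, has log variance of about $k/\epsilon^2$. Deciding whether any of $K$ means exceeds a threshold requires $k\approx\sqrt K$. Equating $\sqrt K/\epsilon^2$ with $\log J$ gives part (ii).

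**Remark 1.** The lower bounds are proved on distributions with $P(D=1\mid X,Z)=1/2$. Weak monotonicity of the propensity score therefore does not change the rates. In particular, Assumption 3 of Byambadalai (2022) does not by itself determine the maximizing instrument values. Lemma 3 of that paper needs a stronger condition, such as the independence and monotonicity conditions of Imbens and Angrist (1994). Without one, its simplified bounds remain valid but need not be sharp.

### 3.2 The exact constant

Let $\hat\beta_l$ be the plug-in estimator. It replaces each conditional mean in $M_a$ by the empirical cell mean (zero for an empty cell), and the expectation in (1) by a sample average.

**Theorem 2 (Exact constant).** *Suppose Assumption 1 holds with $\kappa=1$. Consider any sequence with $K\to\infty$, $m/\log K\to\infty$, $J\ge1$ and $\log J\le K^{o(1)}$. Under IV and under MIV,*
$$R=(1+o(1))\,\alpha\sqrt{\frac{\log K}{2m}}.$$
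*The estimator $\hat\beta_l-\alpha\sqrt{\log K/(2m)}$ attains this risk. The worst-case risk of $\hat\beta_l$ itself is at most $(2+o(1))R$.*

For given $m$ and $\alpha$, the risk does not depend on $J$. Having $K^{100}$ covariate values gives the same worst-case accuracy as having one, although the sample is $K^{100}$ times larger.

## 4 Estimation and Inference

### 4.1 Empirical means

The error of the plug-in estimator is essentially one-sided.

**Lemma 1.** *Suppose Assumption 1(i) holds. For each $\gamma\in(0,1)$ there is $C=C(\gamma,\kappa)$ such that, if $m\ge C\log K$, the expected distance of $\hat\beta_l-\beta_l$ from the interval*
$$\left[0,\ P(\delta(X)\ne\delta^*(X))\sqrt{\frac{2\kappa\log K}{(1-\gamma)m}}\right]$$
*is at most $C/\sqrt m$.*

The estimator in Theorem 2 subtracts the midpoint of this interval, in the limit $\gamma\to0$.

### 4.2 A polynomial estimator

Above the threshold, I approximate the maximum by a polynomial and estimate the polynomial without bias. The variance is governed by the Euclidean norm of the vector of degrees, which motivates the following class.

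Let $\mathcal A(\rho,\Gamma)$ be the set of finite sums
$$f(\mu)=\sum_ic_i\prod_{z=1}^Kp_{iz}(\mu_z)$$
in which the $p_{iz}$ are real polynomials with $|p_{iz}|\le1$ on $[-1,2]$, and
$$\sum_z(\deg p_{iz})^2\le\rho^2\ \text{ for each }i,\qquad\sum_i|c_i|\le\Gamma.$$
By the triangle inequality, a product of members of $\mathcal A(\rho,\Gamma)$ and $\mathcal A(\rho',\Gamma')$ lies in $\mathcal A(\rho+\rho',\Gamma\Gamma')$.

**Lemma 2.** *Let $f\in\mathcal A(\rho,\Gamma)$. Take independent samples of size $N\ge\max(\rho,1)$ from $K$ distributions on $[0,1]$ with means $\mu_1,\dots,\mu_K$. Form $\hat f$ by replacing each power $\mu_z^k$ with the average of all products of $k$ distinct observations from sample $z$. Then, with $C$ absolute,*
$$E\hat f=f(\mu),\qquad(E\hat f^2)^{1/2}\le\Gamma e^{C\rho^2/N}.$$

**Lemma 3.** *Let $K\ge1$, $\epsilon>0$, $u\in\mathbb R$, and $W=(3/2)^I\epsilon$ for an integer $I\ge1$. With $C$ absolute, there is*
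$$f_u\in\mathcal A\big(CK^{1/4}/\epsilon,\ We^{CI^2\sqrt K}\big)$$
*such that, for $\mu\in[0,1]^K$, we have $|f_u(\mu)|\le W$ and*
$$|u+f_u(\mu)-\max_z\mu_z|\le2\epsilon\quad\text{whenever}\quad|\max_z\mu_z-u|\le W.$$

The estimator for Theorem 1(ii) is built as follows. For a large constant $C_0=C_0(\kappa)$, set
$$N=\lfloor m/(4\kappa)\rfloor,\qquad\epsilon=C_0K^{1/4}/\sqrt{m\log J},$$
and take the least $I\ge1$ with $W\ge\sqrt{\log(JK)/N}$.

Suppose every cell with covariate value $x$ has at least $2N$ observations. Use the first $N$ in each cell to compute a plug-in estimate $\tilde M$ of $M_a(x,z)$. Use the next $N$ to compute $\hat f_{\tilde M}$, with Lemma 3 applied to the coordinates in $\mathcal Z_a(z)$. Estimate $M_a(x,z)$ by $\tilde M+\hat f_{\tilde M}$. At all other $x$, estimate it by zero. Inserting these estimates in the sample version of (1) gives $\check\beta_l$. This estimator serves to establish the rate, and its constants are too large for practical use.

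### 4.3 Confidence intervals

The same rates govern inference on the welfare gain itself.

**Corollary 1.** *Let $r_n$ be the rate in Theorem 1(i) or (ii), under the corresponding conditions.*

*(i) Suppose a lower confidence limit $\hat L$ satisfies $P(\hat L\le\beta)\ge0.95$ for every distribution of $(Y_1,Y_0,D,X,Z)$ obeying the assumptions. Then $P(\hat L<\beta_l-cr_n)\ge0.2$ for some $P\in\mathcal P$.*

*(ii) Widening the estimated bounds by $Cr_n$ on each side gives an interval that covers $[\beta_l,\beta_u]$ with probability at least $0.95$, uniformly over $\mathcal P$.*

**Example 1.** In the first example of Byambadalai (2022), the policies differ for 3,940 applicants, who make up 42.7% of the sample. The outcome range is \$160,000. If earnings were grouped into deciles, so that $K=10$ and $m=394$, the correction in Theorem 2 would be about \$3,700. The reported MIV lower bound is \$3,569. This comparison only indicates scale: the grouping is mine, the theorem is asymptotic, and its least favorable distributions are much noisier than earnings data.

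## 5 Conclusion

In the worst case, averaging over covariates removes the bias of sample maxima only when the number of covariate values is roughly exponential in $\sqrt K$. With fewer covariate values, empirical means are rate optimal, and faster rates require further restrictions, such as smoothness or a margin condition. The exact order of the risk inside the window $\log J=K^{1/2+o(1)}$ remains open.

## Appendix A. Classical Results

For (A1)–(A3), see DeVore and Lorentz (1993) and Rivlin (1990). For (A4), see Ransford (1995).

**(A1) Jackson's theorem.** A function on $[-1,2]$ with Lipschitz constant at most $\lambda$ is uniformly within $1/6$ of a polynomial of degree at most $C\lambda$. For given $\lambda$, the polynomial can be chosen to depend linearly on the function.

**(A2) Bernstein's growth inequality.** If $p$ has degree $d$ and $|p|\le1$ on $[-1,2]$, then $|p(\mu+\zeta)|\le e^{Cd|\zeta|}$ for $\mu\in[0,1]$ and complex $|\zeta|\le1/2$.

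**(A3) The Markov and Chebyshev inequalities.** If $p$ has degree at most $s$ and $|p|\le1$ on $[0,1]$, then $|p'|\le2s^2$ on $[0,1]$. Moreover, for $k\ge1$,
$$|p^{(k)}(0)|/k!\le(2s)^{2k}/(2k)!\le(es/k)^{2k}.$$
If $p(v)$ has degree at most $k$ and $|p|\le1$ on $[-1,1]$, its coefficient of $v^k$ is at most $2^k$ in absolute value.

**(A4) The two-constants theorem.** Let $G$ be holomorphic near the closed upper half-disc of radius $\lambda_0$ centered at zero. Suppose $|G|\le1$ on the diameter and $|G|\le e^b$ on the arc, where $b\ge0$. Then $\log|G(\lambda)|\le2b|\lambda|/\lambda_0$ in the half-disc. Indeed, the harmonic measure of the arc is $\frac2\pi\arg\frac{\lambda_0+\lambda}{\lambda_0-\lambda}\le2|\lambda|/\lambda_0$.

**(A5) The minimax theorem (Fan, 1953).** Let a function on a product of two convex sets be affine in each argument. If the first set is compact and the function is continuous in its first argument, then the minimum over the first set and the supremum over the second can be interchanged.

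**(A6) The von Bahr–Esseen (1965) inequality.** For martingale differences $\xi_j$ and $1\le p\le2$, $E|\sum_j\xi_j|^p\le2\sum_jE|\xi_j|^p$.

## Appendix B. Proofs and Useful Lemmas

### Proof of Lemma 1

Put $N=(1-\gamma)m/\kappa$. Call $x$ *complete* if each of its cells has at least $N$ observations. By Chernoff's bound applied to the other $n-1$ observations, $X_i$ is incomplete with probability at most $Ke^{-cm}$. This is at most $C/\sqrt m$ when $m\ge C\log K$.

Condition on all $(X_i,Z_i)$, and let $x$ be complete. The error $\hat M_a-M_a$ is at least the error of the empirical mean in a maximizing cell, and at most the largest error among the $K$ cells. The first has expected absolute value at most $N^{-1/2}$. By Hoeffding's inequality, the second exceeds $\sqrt{\log K/(2N)}+t$ with probability at most $e^{-2Nt^2}$. So the expected distance of $\hat M_a-M_a$ from $[0,\sqrt{\log K/(2N)}]$ is at most $C/\sqrt N$.

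Each observation with $\delta(X_i)\ne\delta^*(X_i)$ contributes two such errors. Replacing population averages by sample averages, in (1) and in $P(\delta(X)\ne\delta^*(X))$, costs at most $Cn^{-1/2}$. ∎

### Proof of Lemma 2

Unbiasedness is immediate. Consider one factor $p$, of degree $d\le N$, and a sample with mean $\mu$. Let $U_k$ be the average of the products of $k$ distinct centered observations. Then
$$\hat p=\sum_{k=0}^d\frac{p^{(k)}(\mu)}{k!}U_k,$$
because both sides are symmetric, affine in each observation, and equal when all observations coincide.

The $U_k$ are orthogonal, and $EU_k^2\le1/\binom Nk\le(k/N)^k$. By (A2) and Cauchy's estimate on a circle of radius $k/(2d)$, we have $|p^{(k)}(\mu)|/k!\le(Cd/k)^k$. Hence
$$E\hat p^2\le\sum_{k\ge0}(Cd^2/N)^k/k!=e^{Cd^2/N}.$$
Multiply over the independent samples and apply Minkowski's inequality to the sum defining $f$. ∎

### Proof of Lemma 3

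Let $\mathrm{Maj}_l(y)=P(\mathrm{Bin}(54l,y)>27l)$. This polynomial has degree at most $54l$ and maps $[0,1]$ into itself. The absolute values of its coefficients sum to at most $3^{54l}$. By Hoeffding's inequality, it is at most $18^{-l}$ on $[0,1/3]$ and at least $1-18^{-l}$ on $[2/3,1]$. Write $M=\max_z\mu_z$.

*Step 1: a threshold polynomial.* Fix $v\in\mathbb R$ and $h>0$. I construct $T\in\mathcal A(CK^{1/4}/h,e^{C\sqrt K})$ such that, on $[0,1]^K$,
$$0\le T\le1,\qquad T\le\tfrac13\ \text{ if }M\le v-h,\qquad T\ge\tfrac23\ \text{ if }M\ge v+h.\tag{2}$$

Apply (A1) to the ramp that rises from $1/6$ to $5/6$ across $[v-h,v+h]$. This gives a polynomial $\chi:[-1,2]\to[0,1]$ of degree at most $C/h$. It is at most $1/3$ to the left of $v-h$ and at least $2/3$ to the right of $v+h$.

Take independent Bernoulli variables with means $\mathrm{Maj}_l(\chi(\mu_z))$, indexed by $z$ and $l\ge1$. Let $\xi_{z,l}$ be the product of the first $l$ of them for coordinate $z$, and let $\bar\xi_l=K^{-1}\sum_z\xi_{z,l}$. Define
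$$G_1=1,\qquad P_l=G_l\bar\xi_l,\qquad G_{l+1}=G_l(3-4P_l)^2.$$
The map $y\mapsto y(3-4y)^2$ sends $\sin^2\vartheta$ to $\sin^23\vartheta$, and $\bar\xi_{l+1}\le\bar\xi_l$. By induction, $0\le P_l\le1$ and $0\le G_l\le9^{l-1}$.

Let $L$ be the least integer with $9^{L-1}\ge6K$, and set
$$T=1-9^{1-L}EG_L=1-E\prod_{l<L}\big(1-\tfrac43P_l\big)^2.$$
Then $0\le T\le1$. If $M\le v-h$, then $E\bar\xi_l\le18^{-l}$, so
$$T\le\tfrac83\sum_lEP_l\le\tfrac83\sum_{l\ge1}9^{l-1}18^{-l}=\tfrac8{27}.$$
If some $\mu_z\ge v+h$, then $\xi_{z,L}=1$ with probability at least $16/17$. On that event, $P_L\le1$ forces $G_L\le K$. Hence $1-T\le\frac16+\frac1{17}<\frac13$. This proves (2).

Now expand $G_l$ as a polynomial in the $\xi_{z,j}$, giving $\xi_{z,j}$ weight $j^4$. Let $\omega_l$ bound the total weight of each monomial, and let $\Gamma_l\ge1$ bound the sum of absolute coefficients. We can take
$$\omega_1=0,\quad\omega_{l+1}=3\omega_l+2l^4,\qquad\Gamma_1=1,\quad\Gamma_{l+1}=49\Gamma_l^3.$$
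Thus $\omega_L\le C3^L\le C\sqrt K$ and $\Gamma_L\le7^{3^{L-1}}\le e^{C\sqrt K}$.

Since $\xi_{z,j}\xi_{z,j'}=\xi_{z,\max(j,j')}$, each monomial reduces to a product $\prod_z\xi_{z,j_z}$ over distinct coordinates, with $\sum_zj_z^4\le\omega_L$. Its expectation factors over $z$. The factor $E\xi_{z,j}$ is a polynomial in $\mu_z$ of degree at most $Cj^2/h$, bounded by one on $[-1,2]$. The squared degrees therefore sum to at most $C\sqrt K/h^2$, as required.

*Step 2: a search for the maximum.* Let $W_i=(3/2)^i\epsilon$ and $h_i=W_i/3$. Let $T_{u,i}=\mathrm{Maj}_i\circ T$, with $T$ built for $(v,h)=(u,h_i)$. Define $f_{u,0}=0$ and
$$f_{u,i}=T_{u,i}\,(h_i+f_{u+h_i,i-1})+(1-T_{u,i})(-h_i+f_{u-h_i,i-1}).$$
Since $h_i+W_{i-1}=W_i$, we have $|f_{u,i}|\le W_i$.

Let $e_i$ be the supremum of $|u+f_{u,i}-M|$ over all $u$ and $\mu$ with $|M-u|\le W_i$. Then $e_0\le\epsilon$. The new center $u+h_i$ is within $W_{i-1}$ of $M$ unless $M<u-h_i$, in which case its branch has weight at most $18^{-i}$. The other branch is symmetric, and neither errs by more than $2W_i$. Thus $e_i\le e_{i-1}+2W_i18^{-i}$, which gives $e_I\le2\epsilon$.

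Finally, $T_{u,i}\in\mathcal A(CiK^{1/4}/W_i,e^{Ci\sqrt K})$ and $\sum_ii(2/3)^i<\infty$. The product rule places $f_u=f_{u,I}$ in the stated class. By (A1), its coefficients are continuous in $u$. ∎

### Proof of the upper bounds in Theorem 1

Lemma 1 gives the upper bounds in (i) and (iii) when $m\ge C\log K$. Otherwise they are trivial.

For (ii), choose $C_0$ so large that $\rho=CK^{1/4}/\epsilon$ satisfies $\rho\le N$ and $e^{C\rho^2/N}\le J^{1/8}$. This is possible because $m\ge\log J$. Since $\sqrt K\le(\log J)^{1/(1+2\eta)}$, we have
$$W/\epsilon\le C\log J,\qquad I\le C\log\log J,\qquad I^2\sqrt K=o(\log J).$$

Condition on all $(X_i,Z_i)$, and consider an $x$ whose cells all have at least $2N$ observations. Hoeffding's inequality gives
$$P(|\tilde M-M_a|>W)\le J^{-2},\qquad E(\tilde M-M_a)^2\le CW^2.$$
By Lemmas 2 and 3, the estimate $\tilde M+\hat f_{\tilde M}$ has absolute bias at most $2\epsilon+CW/J\le C\epsilon$. For $J\ge J_0$, its standard deviation is at most
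$$CW+We^{CI^2\sqrt K}J^{1/8}\le\epsilon J^{1/4}.$$

Different covariate values contribute independently. Their total conditional variance is at most $C\epsilon^2J^{1/2}\sum_x\hat P(x)^2$, where $\hat P(x)$ is the sample frequency. Also $E\sum_x\hat P(x)^2\le\kappa/J+1/n$, so this variance has expectation at most $C\epsilon^2$.

The remaining covariate values hold an expected share of at most $Ke^{-cm}$ of the sample. As $K\le m^2$, this is at most $C/m\le C\epsilon$. Sample averaging in (1) costs at most $n^{-1/2}\le\epsilon$. Hence $E|\check\beta_l-\beta_l|\le C\epsilon$. ∎

### Two lemmas for the lower bounds

In all constructions below, $(X,Z)$ is uniform and $Y$ is binary. Each covariate value at which the policies differ has its own parameter $t$. At the other covariate values, $Y_1$, $Y_0$ and $D$ are independent fair coins.

Let $Q_t$ be the law of the counts at one covariate value when the sample size is Poisson with mean $n$. For a prior $\Pi$, put $Q_\Pi=\int Q_t\,d\Pi$.

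**Lemma 4.** *Draw the parameters independently, either all from $\Pi$ or all from $\Pi'$. The two resulting laws of a sample of size $n$ are within total variation distance $2J\,\mathrm{TV}(Q_\Pi,Q_{\Pi'})$.*

*Proof.* Under Poisson sampling, the counts are sufficient and independent across $x$. The distance is then at most $J\,\mathrm{TV}(Q_\Pi,Q_{\Pi'})$. It is also the Poisson average of the distances at fixed sample sizes, and these are nondecreasing in the sample size. Finally, $P(\mathrm{Poisson}(n)\ge n)\ge1/2$. ∎

**Lemma 5.** *Let $L\ge2$ be an integer and $b\in(0,1]$. There are probability measures $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,0]\cup\{b\}$ that have equal moments of every order below $L$, with $q=\pi_1(\{b\})\ge e^{-2L\sqrt b}$.*

*Proof.* Let $T_{L-1}$ be the Chebyshev polynomial, and let $y_1,\dots,y_L$ be the extremal points of $T_{L-1}(1+2y)$ on $[-1,0]$. Lagrange interpolation gives weights $\ell_i$ with $p(b)=\sum_i\ell_ip(y_i)$ for every $p$ of degree below $L$. The weights alternate in sign, so
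$$\sum_i|\ell_i|=T_{L-1}(1+2b)\le e^{2L\sqrt b}.$$
Consider the signed measure with mass $1$ at $b$ and mass $-\ell_i$ at $y_i$. Let $\pi_1$ and $\pi_0$ be its normalized positive and negative parts. Then $q=2/(1+\sum_i|\ell_i|)$. ∎

### Proof of the lower bounds in Theorem 1

**The submodel.** Put $H=\sqrt{\log(JK)}\le\sqrt m$. The parameter is $t=(t_2,\dots,t_K)\in[-H,H]^{K-1}$, and I set $t_1=0$. Let $P(D=1\mid x,z)=P(Y=1\mid D=0,x,z)=1/2$, and let
$$P(Y=1\mid D=1,x,z)=\begin{cases}(1+t_z/\sqrt m)/2&\text{if }\theta_{10}(x)=1,\\(1-t_{K+1-z}/\sqrt m)/2&\text{if }\theta_{01}(x)=1.\end{cases}$$
The two cases give the same experiment after relabeling. The unobserved outcomes can be chosen so that $E[Y_d\mid x,z]=1/2$, so both IV and MIV hold.

By (1),
$$\beta_l=-\frac\alpha2+\frac{\alpha}{4\sqrt m}\bar\Psi,\qquad\Psi(t)=\frac1K\sum_z\max_{z'\in\mathcal Z_1(z)}t_{z'},$$
where $\bar\Psi$ is the average of $\Psi$ over the $\alpha J$ parameters. Note that $0\le\Psi(t)\le\max_zt_z$. If $t_2,\dots,t_K$ are i.i.d. with $P(t_z\ge a)=y\le1/K$ for some $a>0$, then
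$$E\Psi\ge\frac aK\sum_z\big(1-(1-y)^{z-1}\big)\ge\frac aK\sum_z\frac{(z-1)y}2\ge\frac{ayK}8.\tag{3}$$

Suppose that some estimator has error at most $\alpha r/(4\sqrt m)$ with probability at least $3/4$ throughout this submodel. I bound $r$ from below. Put
$$r'=2r+4H/\sqrt{\alpha J},\qquad B=8JH.$$

**Lemma 6.** *There is an entire function $f$ on $\mathbb C^{K-1}$, real at real points, with $|f-\Psi|\le r'$ on $[-H,H]^{K-1}$. If the coordinates of $t$ outside a set $A$ lie in $[-H,H]$, then*
$$|f(t)|\le B\exp\Big(\sum_{z\in A}|t_z|^2\Big).$$

*Proof.* Draw the parameters from a finitely supported prior $\Pi$. By Chebyshev's inequality, $\bar\Psi$ is within $2H/\sqrt{\alpha J}$ of $\int\Psi\,d\Pi$ with probability at least $15/16$. The implied estimate of $\bar\Psi$ is therefore within $r'/2$ of $\int\Psi\,d\Pi$ with probability at least $11/16$.

If $\mathrm{TV}(Q_\Pi,Q_{\Pi'})\le1/(8J)$, Lemma 4 shows that the corresponding events for $\Pi$ and $\Pi'$ intersect. Since $0\le\Psi\le H$, in all cases
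$$\int\Psi\,d(\Pi-\Pi')\le r'+B\,\mathrm{TV}(Q_\Pi,Q_{\Pi'}).$$

The last term is the maximum of $\int\phi\,d(Q_\Pi-Q_{\Pi'})$ over functions $\phi$ of the counts with $0\le\phi\le B$. These functions form a compact convex set under pointwise convergence. By (A5), a single $\phi$ satisfies
$$\int\Psi\,d(\Pi-\Pi')-\int\phi\,d(Q_\Pi-Q_{\Pi'})\le r'$$
for all $\Pi,\Pi'$. Set $f(t)=\int(\phi-\int\phi\,dQ_0)\,dQ_t$. Taking point masses at $t$ and $0$, in both orders, gives $|f-\Psi|\le r'$.

The coordinate $t_z$ affects only two Poisson counts, with means $m(1\pm h)/4$, where $h=t_z/\sqrt m$. For complex $h$, the Poisson formula defines a complex measure of total variation norm
$$\exp\big\{\tfrac m4(|1+h|+|1-h|-2)\big\}\le e^{|t_z|^2},$$
because $|1+h|+|1-h|\le2\sqrt{1+|h|^2}$. The norm equals one for $t_z\in[-H,H]$. The series defining $f$ converges locally uniformly, which gives the extension and the bound. ∎

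For a probability measure $\pi$ on $[-H,H]$ and a compactly supported signed measure $\sigma$, write
$$g(w)=\int f\,d(\pi+w\sigma)^{\otimes(K-1)}=\sum_{k=0}^{K-1}a_k(\sigma)w^k,$$
where
$$a_k(\sigma)=\sum_{|A|=k}\int f\,d\big(\sigma^{\otimes A}\otimes\pi^{\otimes A^c}\big).$$
Let $\sigma^\lambda$ be the image of $\sigma$ under $y\mapsto\lambda y$. The measure $\pi$ is held fixed under this dilation.

**Lemma 7.** *Suppose $\sigma$ is supported in $[-S,S]$, has total variation norm at most $2$, and annihilates polynomials of degree below $L$. For $k\ge1$, the function $F_k(\lambda)=a_k(\sigma^\lambda)$ extends to an entire function. It is real on the real line, vanishes to order at least $Lk$ at zero, and satisfies*
$$|F_k(\lambda)|\le B(2K)^ke^{kS^2|\lambda|^2}.$$

*Proof.* In the term indexed by $A$, only the $k$ coordinates in $A$ are multiplied by $\lambda$. Lemma 6 gives the bound. In the Taylor expansion in those coordinates, a monomial survives integration only if each of its $k$ exponents is at least $L$. ∎

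**The case $\log J\le K^{1/2-\eta}$.** Here $K$ is large because $J\ge J_0$. Take
$$S=\sqrt{\log K},\qquad L=\lceil12\log K\rceil,\qquad b=(\eta/28)^2,\qquad\epsilon=bS.$$
Lemma 5 gives $q\ge K^{-\eta}$. Use $\pi=\pi_0^S$ and $\sigma=\pi_1^S-\pi_0^S$. Lemma 7 and the Schwarz lemma on the disc $|\lambda|\le e$ give
$$|a_k(\sigma)|\le B\big(2K^{1+e^2}e^{-L}\big)^k\le BK^{-2k}.$$

Let $\bar g$ be the truncation of $g$ at degree $s=\lceil\log J\rceil$. For $J\ge J_0$,
$$|g-\bar g|\le2B(JK)^{-2}\le\epsilon/100\quad\text{on }[0,1].$$

Suppose $r'\le\epsilon/100$. Then $\bar g(w)$ is within $\epsilon/50$ of $E\Psi$, computed with coordinates drawn from $\pi+w\sigma$. This expectation lies in $[0,\epsilon]$ and vanishes at $w=0$. By (3), it is at least $\epsilon/8$ at $w=1/(Kq)\le K^{\eta-1}$. Applying (A3) to $\bar g$,
$$\frac\epsilon8-\frac\epsilon{25}\le4\epsilon s^2K^{\eta-1}\le16\epsilon K^{-\eta}.$$
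This is false for large $K$, so $r'>\epsilon/100$. Since $4H/\sqrt{\alpha J}\le\epsilon/200$ for $J\ge J_0$, we obtain $r>\epsilon/400$. This proves (i).

**The case $\log J>K^{1/2-\eta}$.** Set
$$\epsilon=c_0\min\{K^{1/4}/\sqrt{\log J},\ K^{-\eta/2}\},\qquad p=\lceil4/\eta\rceil,\qquad L=2p+5.$$
The constants $c_1,c_2,c_3,C_1,C_2,\Lambda$ below depend only on $\eta$. The constant $c_0\le1$ is chosen after them, and $J_0$ is chosen last. In particular, we may assume $B/\epsilon\le(JK)^2$.

Let $\pi$ have density $\epsilon/(\epsilon+|y|)^2$ on $[-H,0]$, with its remaining mass at zero. For $S\in[\epsilon,H]$, let $\Sigma_S$ be the set of signed measures on $[-S,S]$ that annihilate polynomials of degree below $L$ and have a density bounded by $\epsilon/S^2$ in absolute value.

Define the *effective degree* $d(S)$ as the least $d\ge0$ such that
$$|a_k(\sigma)|\le S(d/k)^{2k}\quad\text{for all }1\le k<K\text{ and }\sigma\in\Sigma_S.$$
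I show that accuracy forces $d(\epsilon)$ to be at least of order $\sqrt K$, while Lemma 7 forces it to be smaller.

Let $\varphi$ equal $1$ on $[0,1]$. On $[-1,0)$, let it be the polynomial of degree below $L$ for which $\int_{-1}^1y^j\varphi(y)\,dy=0$ for all $0\le j<L$. Let $\tau_S$ have density $\epsilon S^{-2}\varphi(y/S)$ on $[-S,S]$, and put $c_1=1/(4\|\varphi\|_\infty+4)$. For $\sigma\in\Sigma_S$ and $|v|\le1$, the measure
$$\nu_v=c_1(\tau_S+v\sigma)$$
belongs to $\Sigma_S$, is nonnegative on $[0,S]$, and has density at most $\epsilon/(4S^2)$ in absolute value. The density of $\pi$ is at least $\epsilon/(4S^2)$ on $[-S,0]$. Hence $\pi+w\nu_v$ is a probability measure on $[-H,S]$ for every $w\in[0,1]$.

Suppose, for a contradiction, that $r'\le c_1\epsilon/128$.

*Step 1: $d(\epsilon)\ge c_2\sqrt K$.* Take the direction $c_1\tau_\epsilon$. At $w=0$, $\Psi$ vanishes almost surely. At $w=1/K$, each coordinate exceeds $\epsilon/2$ with probability $c_1/(2K)$, so (3) gives $E\Psi\ge c_1\epsilon/32$. Therefore
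$$\frac{c_1\epsilon}{64}\le g(1/K)-g(0)\le\epsilon\sum_{k\ge1}\big(d(\epsilon)^2/K\big)^k,$$
which proves the claim.

*Step 2: high coefficients control low ones.* Let $s>0$. Suppose $|a_k(\sigma)|\le S4^{-k}$ for all $k\ge s$ and all $\sigma\in\Sigma_S$. I claim that
$$|a_k(\sigma)|\le S(C_1s/k)^{2k}\quad\text{for all }1\le k<s\text{ and }\sigma\in\Sigma_S.\tag{4}$$

In the direction $\nu_v$, we have $|g|\le S+r'\le2S$ on $[0,1]$. The truncation of $g$ to degrees below $s$ is thus bounded by $3S$. By (A3), $|a_k(\nu_v)|\le3S(es/k)^{2k}$ for $|v|\le1$. As a function of $v$, $a_k(\nu_v)$ is a polynomial of degree at most $k$, and its coefficient of $v^k$ is $c_1^ka_k(\sigma)$. The last part of (A3) gives (4).

Taking $s=K$ shows that $d(S)\le C_1K$ for every $S$.

*Step 3: an extremal scale.* Choose $S\in[\epsilon,H]$ at which $d(S)/S^p$ is at least half its supremum, and write $d=d(S)$. Then
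$$d(S')\le2d\,(S'/S)^p\quad\text{for all }S'\in[\epsilon,H].\tag{5}$$
In particular, $d\ge c_2/2$ by Step 1. I claim that, for a small enough $c_3$,
$$S^2\log J>c_3d\qquad\text{or}\qquad S^2\log K>c_3.\tag{6}$$

Suppose both fail. Let $\Lambda=\max\{2C_1,\,16e\,2^{2p+3}\}$. Fix $\sigma\in\Sigma_S$ and an integer $k$ with $d/\Lambda\le k<K$. Define $u>0$ by $u^2=\log K+(\log J)/k$. Then
$$\log2\le u^2\le H^2,\qquad S^2u^2\le c_3(1+\Lambda).$$

For real $\lambda$ with $0<|\lambda|\le1$, we have $|\lambda|\sigma^\lambda\in\Sigma_S$. For real $\lambda$ with $1\le|\lambda|\le u/S$, we have $\sigma^\lambda/|\lambda|\in\Sigma_{|\lambda|S}$. Since $a_k$ is homogeneous of degree $k$, (5) yields
$$|\lambda^kF_k(\lambda)|\le S(2d/k)^{2k}\max(1,|\lambda|)^{(2p+3)k}\quad\text{for real }|\lambda|\le u/S.$$

Consider, on the upper half-disc of radius $u/S$, the function
$$G(\lambda)=\frac{\lambda^kF_k(\lambda)}{S(2d/k)^{2k}(\lambda+\mathrm i)^{(2p+3)k}}.$$
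There $|\lambda+\mathrm i|\ge\max(1,|\lambda|)$, so $|G|\le1$ on the diameter. On the arc, Lemma 7 gives
$$|G|\le(B/\epsilon)(2K)^ke^{ku^2}(K/c_2)^{2k}\le e^{C_2ku^2}.$$

Take $c_3$ so small that $\Lambda<u/S$ and $2C_2\Lambda Su\le1$. By (A4), $|G|\le e^k$ on the upper half of the circle $|\lambda|=\Lambda$. As $F_k$ is real on the real line, on the whole circle
$$|F_k|\le S(d/k)^{2k}\big(4e\,2^{2p+3}\Lambda^{2p+2}\big)^k.$$
But $F_k$ vanishes to order $(2p+5)k$ at zero. The Schwarz lemma gives
$$|a_k(\sigma)|=|F_k(1)|\le S(d/k)^{2k}\big(4e\,2^{2p+3}\Lambda^{-3}\big)^k\le S\Big(\frac d{2\Lambda k}\Big)^{2k}.$$

The right side is at most $S4^{-k}$ and at most $S(d/(2k))^{2k}$. Step 2 with $s=d/\Lambda$ gives the second bound for $k<d/\Lambda$ as well. Thus $d(S)\le d/2$, which is impossible because $d(S)=d>0$. This proves (6).

*Step 4: conclusion.* By (5), $d(\epsilon)\le2d(\epsilon/S)^p$. Under the first alternative in (6), since $p\ge2$ and $\epsilon\le S$,
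$$d(\epsilon)\le2\epsilon^2(\log J)/c_3\le2c_0^2\sqrt K/c_3.$$
Under the second, since $d\le C_1K$ and $\epsilon^p\le c_0^2K^{-2}$,
$$d(\epsilon)\le2C_1K\epsilon^p\big((\log K)/c_3\big)^{p/2}\le Cc_0^2,$$
where $C$ depends only on $\eta$. For small $c_0$, both contradict Step 1.

Hence $r'>c_1\epsilon/128$. In this case $K<(\log J)^4$, so $4H/\sqrt{\alpha J}\le c_1\epsilon/256$ for $J\ge J_0$. It follows that $r>c_1\epsilon/512$. This proves the lower bounds in (ii) and (iii) in probability. In all three cases, the bounds on $R$ follow by Markov's inequality. ∎

### Proof of Theorem 2

Both upper bounds follow from Lemma 1 by letting $\gamma\downarrow0$, since $m^{-1/2}=o(\sqrt{\log K/m})$.

For the lower bound, set $(Y_1,Y_0)=(1,0)$ where $\theta_{10}=1$ and $(Y_1,Y_0)=(0,1)$ where $\theta_{01}=1$. Both IV and MIV hold. At each such covariate value, choose the treatment probabilities so that $P(Y=1\mid x,z)=(1+t_z)/2$, with parameter $t\in[-1,1]^K$. By (1), $\beta_l$ is $\alpha$ times the average, over these covariate values, of
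$$\Phi(t)=\frac1{2K}\sum_z\Big(\max_{z'\in\mathcal Z_1(z)}t_{z'}-\min_{z'\in\mathcal Z_2(z)}t_{z'}\Big).$$

Fix $\gamma\in(0,1)$, and put
$$h=\sqrt{2(1-\gamma)\log K/m},\qquad\zeta=\gamma^3/6,\qquad b=K^{-\zeta},\qquad L=\lceil K^{\zeta/4}\rceil.$$
Take $\pi_0,\pi_1$ from Lemma 5, so that $q\to1$. Define the prior $\Pi_j$ as follows. Draw $\xi\sim\pi_j$ and set $w=K^{2\zeta-1}(b-\xi)$. Then let the $t_z$ be independent and equal to $h,-h,0$ with probabilities $w/2,w/2,1-w$.

Under both priors, $0\le\Phi\le h$. Under $\Pi_1$, $w=0$ with probability $q$, so $E\Phi=o(h)$. Under $\Pi_0$, $w\ge K^{\zeta-1}$. With probability tending to one, the first $\lceil K^{1-\zeta/2}\rceil$ coordinates then include the value $h$, and the last $\lceil K^{1-\zeta/2}\rceil$ include $-h$. So $E\Phi=(1-o(1))h$.

It remains to show that the two priors cannot be distinguished. Work under $Q_0$, the Poisson law at $t=0$. Let $\ell_{z,\pm}$ be the likelihood ratio in cell $z$ for $t_z=\pm h$, and let $U_z=(\ell_{z,+}+\ell_{z,-})/2-1$. The $U_z$ are i.i.d. with mean zero. For $p=1+\gamma$, since $h\to0$,
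$$E\ell_{z,\pm}^p=\exp\big\{\tfrac m2[(1+h)^p+(1-h)^p-2]\big\}=K^{p\gamma(1-\gamma)+o(1)}.$$

Given $w$, the likelihood ratio at one covariate value is
$$\prod_z(1+wU_z)=\sum_kw^ke_k(U),$$
where $e_k$ is the $k$th elementary symmetric polynomial. The identity $e_k(U)=\sum_zU_z\,e_{k-1}(U_1,\dots,U_{z-1})$ writes $e_k$ as a sum of martingale differences. By (A6) and induction on $k$, $E|e_k|^p\le(2KE|U_1|^p)^k$. Now
$$\frac1p+\gamma(1-\gamma)=1-\frac{\gamma^3}{1+\gamma}<1-3\zeta.$$
Hence, for large $K$, $E|e_k|\le K^{(1-3\zeta)k}$ for every $k\ge1$.

The moments of $w$ of order below $L$ agree under the two priors, and $0\le w\le2K^{2\zeta-1}$. Therefore
$$\mathrm{TV}(Q_{\Pi_0},Q_{\Pi_1})\le\sum_{k\ge L}(2K^{-\zeta})^k\le e^{-L}=o(1/J).$$
By Lemma 4, the two laws of the sample are within $o(1)$ in total variation.

Truncating an estimator to $[0,\alpha h]$ does not increase its error under either prior. Its two expectations then differ by $o(\alpha h)$, whereas the two prior means of $\beta_l$ differ by $(1-o(1))\alpha h$. Thus $2R\ge(1-o(1))\alpha h$. Letting $\gamma\downarrow0$ completes the proof. ∎

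### Proof of Corollary 1

By sharpness, each $P\in\mathcal P$ is generated by an admissible distribution of potential outcomes with $\beta=\beta_l$. Hence $P(\hat L>\beta_l)\le0.05$ on $\mathcal P$. Theorem 1, applied to $\hat L$, gives a $P$ with $P(|\hat L-\beta_l|>cr_n)>1/4$. This proves (i). Part (ii) follows from the upper bounds in Theorem 1 and Markov's inequality, applied to each endpoint. ∎
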